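\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sol}{\operatorname{sol}}
\newcommand{\Diag}{\operatorname{diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\doct}{\delta_{\rm oct}}
\newcommand{\pt}{\,\mathrm{pt}}
\newcommand{\eps}{\epsilon}

\title{Packing Nearly Spherical Ellipsoids with Relaxed Axes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uhler and Wright pack ellipsoids by replacing the prescribed semi-axis lengths with a convex constraint, which lets each ellipsoid become rounder while the sum of its semi-axes stays fixed. The question of whether this freedom allows more ellipsoids per unit volume is considered. It is proved that in three dimensions it does not, provided that the ratio of the longest axis to the shortest is below an absolute constant greater than one. The relaxed problem is solved exactly, and its solution is the two-layer crystal of Donev, Stillinger, Chaikin, and Torquato. In particular, the packing density of every ellipsoid sufficiently close to a ball is determined. Consequences for minimum-overlap arrangements in large containers are given.
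\end{abstract}

\section{Introduction}\label{sec:intro}

The densest packing of space by congruent copies of a convex body is known for very few bodies that do not tile. For the ball, Hales \cite{Hales} proved that the optimal density is $\pi/\sqrt{18}$. A linear map turns a packing of balls into a packing of parallel ellipsoids with the same density, and in the plane nothing better is possible \cite{FT}. In space one can gain by using several orientations, as Bezdek and Kuperberg \cite{BK} and Wills \cite{Wills} showed for very long ellipsoids.

Donev, Stillinger, Chaikin, and Torquato \cite{DSCT} found a crystal with two orientations that beats $\pi/\sqrt{18}$ even for ellipsoids arbitrarily close to a ball. They left open whether it is optimal for any nonspherical shape, and asked whether some other packing gains density at first order in the asphericity. Denser crystals have since been found numerically for some ellipsoids with aspect ratio between $1.365$ and $1.5625$ \cite{Jin}. The upper bound obtained from the inscribed ball \cite{TJ} exceeds the density of the crystal at first order. To our knowledge, the packing density has not been determined for any three-dimensional ellipsoid other than the ball.

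Our starting point is a device of Uhler and Wright \cite{UW}, who arrange ellipsoids in a container so as to minimize the largest pairwise overlap. To obtain convex subproblems, they let the shape matrix of each ellipsoid range over the convex hull of its rotations. They expect this relaxation to be tight in most cases, because the added shapes have greater volume, but in their computations some ellipsoids do become rounder. Volume alone does not settle the matter. A mixture of shapes may fill space more efficiently than a single shape, and near the ball the changes in volume and in efficiency are both of second order.

We ask whether the relaxation is exact in the bulk: \emph{can relaxed ellipsoids be packed with more members per unit volume than the prescribed ones?} We prove that they cannot if the semi-axes $r_1\ge r_2\ge r_3$ have ratio $\alpha=r_1/r_3\le\alpha_0$, where $\alpha_0>1$ is an absolute constant. We do so by showing that the crystal of \cite{DSCT} is optimal among all relaxed packings, periodic or not (Theorem~\ref{th:main}). The packing density of every such ellipsoid is therefore
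\begin{equation}\label{eq:density}
\frac{\pi(1+\alpha^2)}{6\alpha\,\mu(\alpha)},\qquad
\mu(\alpha):=\min_{t\in\R}\Big(\sqrt{1+\alpha^2t^2}+\sqrt{1+t^2}-\frac{2\alpha t}{\sqrt{1+\alpha^2}}\Big).
\end{equation}
This equals $\frac{\pi}{\sqrt{18}}\big(1+\frac1{16}\log^2\alpha+O(\log^4\alpha)\big)$, so there is no first-order gain.

The proof uses the local inequality behind the Kepler conjecture, together with its equality case. Several of its other ingredients have precedents. Expansions about the ball appear in \cite{DCST,Kallus}. Redistributing a quantity among cells until each cell is optimal is a standard technique in lattice models and crystallization problems \cite{HS,FrT,FlT}, and our use of dihedral angles comes from Regge calculus \cite{Regge}. The main new step is an explicit redistribution that is sharp for ellipsoids and works for every stacking of hexagonal layers.

Section~\ref{sec:prob} formulates the problem and describes the crystal. Section~\ref{sec:sphere} extracts what we need from the theory of sphere packings. Section~\ref{sec:ell} proves the main theorem, and Section~\ref{sec:app} applies it to the min-max-overlap problem. The algebra is carried out in Appendix~\ref{app}.

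\subsection*{Notation}
Matrix norms are Frobenius norms, $B_R$ is the ball of radius $R$ about the origin, and $e_1,e_2,e_3$ is the standard basis. Whenever $k\in\{1,2,3\}$ is given, $i$ and $j$ are the indices for which $(i,j,k)$ is a cyclic permutation of $(1,2,3)$. For a symmetric matrix $A$ and vectors $u,p$ we write
\[
A_{up}:=u^TAp,\qquad \gamma_k(A):=\tfrac12(A_{ii}-A_{jj}),\qquad I_2(A):=\tfrac12\big((\tr A)^2-\tr A^2\big).
\]
The letter $C$ denotes absolute constants. The constant in a term $O(R^2)$ may depend on everything except $R$.

\section{Problem Description and Preliminaries}\label{sec:prob}

Fix $r_1\ge r_2\ge r_3>0$ with $r_1>r_3$. An ellipsoid $\cE_v=\{x_v+S_vy:\|y\|\le1\}$, with $S_v$ symmetric, is \emph{exact} if $S_v$ has eigenvalues $r_1,r_2,r_3$. It is \emph{relaxed} if it satisfies the constraints of \cite[Section~4.2]{UW}:
\begin{equation}\label{eq:relax}
r_3I\preceq S_v\preceq r_1I,\qquad \tr S_v=r_1+r_2+r_3 .
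\end{equation}
A \emph{relaxed packing} is a family of relaxed ellipsoids with disjoint interiors. Its members need not be congruent. We measure the rounding of a member by
\[
d(S):=r_1^2+r_2^2+r_3^2-\tr S^2 .
\]

Until the main theorem we scale so that $r_1+r_2+r_3=3$, and write
\[
\eps=\tfrac12(r_1-r_3),\qquad r_k=1+\eps\lambda_k,\qquad S_v=I+\eps A_v .
\]
Then $\sum\lambda_k=0$ and $\lambda_1-\lambda_3=2$. Thus $\lambda$ lies in a compact set, and all our estimates are uniform in $\lambda$. Condition \eqref{eq:relax} says that $A_v$ belongs to
\[
\Omega:=\{A:\ \lambda_3I\preceq A\preceq\lambda_1I,\ \tr A=0\},
\]
and $d(S_v)=\eps^2(\|\lambda\|^2-\|A_v\|^2)$.

\begin{lemma}\label{lem:omega}
Let $A\in\Omega$, $D=\Diag(\lambda_1,\lambda_3,\lambda_2)$, and $\delta=1-\gamma_3(A)$.
\begin{itemize}
\item[(i)] The diagonal of $A$ is a convex combination of permutations of $\lambda$. Moreover $\|A\|\le\|\lambda\|$, with equality only if $A$ has eigenvalues $\lambda$.
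\item[(ii)] The diagonal entries of $A-D$ have absolute value at most $2\delta$, and $\|A-D\|^2\le8\delta$.
\item[(iii)] For every rotation $Q$ we have $1-\gamma_3(QAQ^T)\le C(\delta+\|Q-I\|^2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Both the diagonal and the spectrum of $A$ lie in the polygon $\{y\in[\lambda_3,\lambda_1]^3:\sum y_k=0\}$, whose vertices are the permutations of $\lambda$. This gives (i).

The numbers $\lambda_1-A_{11}$ and $A_{22}-\lambda_3$ are nonnegative and have sum $2\delta$, which bounds the diagonal of $A-D$. By (i),
\[
\|A-D\|^2\le2\langle D,D-A\rangle=2(\lambda_1-\lambda_2)(\lambda_1-A_{11})+2(\lambda_2-\lambda_3)(A_{22}-\lambda_3)\le8\delta .
\]
Finally, the commutator of $D$ with any matrix has zero diagonal. Hence $\gamma_3(QAQ^T)-\gamma_3(A)=O(\|Q-I\|^2+\|Q-I\|\,\|A-D\|)$, and (iii) follows from (ii).
\end{proof}

In particular $d(S_v)\ge0$, with equality precisely for exact ellipsoids.

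We next describe \emph{the crystal} of \cite{DSCT}. Put
\[
L=\frac{2r_1r_3}{\sqrt{r_1^2+r_3^2}},\qquad L'=r_2\,\mu(\alpha),\qquad V^*=2L^2L' .
\]
The centers are the points $(Ly_1,Ly_2,L'y_3)$ with $y\in\mathbb Z^3$ and $y_1+y_2+y_3$ even. The shape matrix is $\Diag(r_1,r_3,r_2)$ when $y_3$ is even and $\Diag(r_3,r_1,r_2)$ when $y_3$ is odd. The value of $L$ makes each ellipsoid touch four others in its layer. The value of $L'$ puts $(L,0,L')$ on the boundary of the Minkowski sum of the two shapes, as one sees from the support function in the directions $(t,0,1)$. So each ellipsoid also touches four others in each adjacent layer. For small $\eps$ all other pairs are disjoint. The volume per ellipsoid is $V^*$, and the density is \eqref{eq:density}.

Two ellipsoids have disjoint interiors if and only if their \emph{gap}
\[
s:=\max_{\|\nu\|=1}\big(\nu\cdot(x_{v'}-x_v)-\|S_v\nu\|-\|S_{v'}\nu\|\big)
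\]
is nonnegative. Near a pair of touching unit balls the maximizer is unique and nondegenerate, so $s$ is a smooth function of the data.

\begin{lemma}\label{lem:gap}
Let $x_{v'}-x_v=2(u+\eps f)$, with $\|u\|=1$ and $f$ bounded. Let $\perp$ denote projection orthogonal to $u$, and put
\[
\bar A=\tfrac12(A_{v'}+A_v),\quad \tilde A=\tfrac12(A_{v'}-A_v),\quad \bar y=(\bar Au)^\perp,\quad \tilde y=(\tilde Au)^\perp .
\]
Then $s=2\eps(u\cdot f-\bar A_{uu})+\eps^2q+O(\eps^3)$, where
\[
q:=\|f^\perp-2\bar y\|^2-\|\bar y\|^2-\|\tilde y\|^2 .
\]
\end{lemma}
\begin{proof}
Take $\nu$ proportional to $u+\eps t$ with $t\perp u$. We have
\[
\|(I+\eps A)(u+\eps t)\|=1+\eps A_{uu}+\eps^2\big(A_{ut}+\tfrac12\|t+(Au)^\perp\|^2\big)+O(\eps^3).
\]
The quantity to be maximized is therefore
\[
2\eps(u\cdot f-\bar A_{uu})+\eps^2\big(2t\cdot(f-2\bar y)-\|t\|^2-\|\bar y\|^2-\|\tilde y\|^2\big)+O(\eps^3),
\]
and the best choice is $t=f^\perp-2\bar y$.
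\end{proof}

\section{Sphere Packing}\label{sec:sphere}

We apply the Kepler inequality to the balls inscribed in the ellipsoids. This bounds the volume below by a sum over nearly regular tetrahedra and octahedra, plus a fixed price for each defect.

\subsection{Close Packings}\label{sec:close}

A \emph{close packing} is any of the usual stackings of hexagonal layers of unit balls. Its contact graph cuts space into regular tetrahedra and octahedra of edge $2$, which we call \emph{cells}. Their volumes are $2\sqrt2/3$ and $8\sqrt2/3$, and there are two tetrahedra and one octahedron per ball. Each cell has three orthogonal \emph{axes}: the diagonals of an octahedron, or the lines through the midpoints of opposite edges of a tetrahedron. A tetrahedron and an octahedron with a common face have parallel axes. We use the following elementary facts.
\begin{itemize}
\item[(a)] The layer through a vertex splits the cells at that vertex into two halves. Each half consists of three octahedra and four tetrahedra with parallel axes. Seen from the vertex, the octahedra lie along the three axes and the tetrahedra along the four body diagonals.
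\item[(b)] The four cells around an edge either alternate in kind, or occur in the order tetrahedron, tetrahedron, octahedron, octahedron. In the second case they are symmetric in the plane of the face common to the two octahedra. We call this face a \emph{mirror face}. An octahedron has at most two mirror faces, and if it has two they are opposite.
\item[(c)] The neighbors of a vertex form either the face-centered cubic (FCC) or the hexagonal close-packed (HCP) arrangement. An HCP vertex lies on a face common to two tetrahedra.
\end{itemize}
A cell is \emph{cubic} if all its vertices are of FCC type. A cubic octahedron has a tetrahedron on each face.

\subsection{A Local Form of the Kepler Bound}

We quote the Ferguson--Hales inequality with the definitions and numbering of \cite{FH,H98}; see \cite{Lag} for an exposition and \cite{Hales} for the revised account. Let $\Lambda$ be the set of centers of a saturated packing of unit balls. For a polyhedron $K$, let $\sol K$ be the sum of the solid angles at its vertices, and put
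\[
\Gamma(K)=\tfrac13\sol K-\doct\vol K .
\]
The constant $\doct\approx0.72$ makes $\Gamma$ vanish on the regular octahedron of edge $2$. The value of $\Gamma$ on the regular tetrahedron of edge $2$ is called $1\pt$.

The points of $\Lambda$ within $2.51$ of $v\in\Lambda$, joined when they are within $2.51$ of each other, divide the directions at $v$ into \emph{standard regions} $P$. Each region has a score $\sigma(v,P)$, and $\sigma(v)$ is the sum of these scores.
\begin{itemize}
\item[(K1)] $\sum_{v\in\Lambda\cap B_R}(8\pt-\sigma(v))/(4\doct)=\vol B_R-4\sqrt2\,|\Lambda\cap B_R|+O(R^2)$. See \cite[proof of Proposition~3.14]{FH} and \cite[Lemma~1.5]{H98}.
\item[(K2)] The score is a continuous function on a compact space of local configurations. Its maximum is $8\pt$. At a maximum, the points within $2.51$ of $v$ form the FCC or HCP arrangement \cite[Theorems~1.6 and~1.7]{H98}.
\item[(K3)] A triangular region scores at most $1\pt$, and a quadrilateral region at most $0$ \cite[Lemma~3.13]{FH}.
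\end{itemize}

Fix a small $\eta>0$. There are $\kappa>0$ and $\varrho\ge20$ with the following property: if all points within distance $\varrho$ of $v$ score more than $8\pt-\kappa$, then within distance $20$ of $v$ the set $\Lambda$ agrees with a close packing up to displacements of size $\eta$. Otherwise we could let $\kappa\to0$ and $\varrho\to\infty$ and pass to a local limit. By (K2), every ball of the limit would have the FCC or HCP arrangement of neighbors, and such a packing is a close packing \cite[Section~1.3]{DSP}.

Now take a relaxed packing with $\eps\le\eta$. Its centers are at least $2r_3$ apart. Enlarge them to a maximal set $\Lambda$ with this property, and score the points by means of $\Lambda/r_3$. Call a point \emph{bad} if it was added or if it scores at most $8\pt-\kappa$. Call it \emph{regular} if no bad point lies within distance $r_3\varrho$. Near a regular point the cells are well defined, and they are within $O(\eta)$ of regular ones. We use the following notation:
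\begin{itemize}
\item $N$ is the number of ellipsoid centers in $B_R$;
\item $N'$ is the number of points of $\Lambda\cap B_R$ that are not regular;
\item $\cC$ is the set of cells whose vertices are all regular and in $B_R$.
\end{itemize}
Up to errors of at most $C(N'+R^2)$, the set $\cC$ contains $2N$ tetrahedra and $N$ octahedra. For a cell $K$ with regular model $K^0$ of edge $2$, define
\[
\Phi_K:=\vol K-\vol K^0-\frac{r_3^3}{3\doct}(\sol K-\sol K^0).
\]

\begin{lemma}\label{lem:kepler}
For each sufficiently small $\eta$ there is $\kappa_1>0$ such that, for all sufficiently small $\eps$, every relaxed packing satisfies
\[
\vol B_R\ge4\sqrt2\,N+\sum_{K\in\cC}\Phi_K+\kappa_1N'-O(R^2).
\]
\end{lemma}
\begin{proof}
We first work with $\Lambda/r_3$. The standard regions at a regular point are the cones over its fourteen cells. We claim that
\begin{equation}\label{eq:cellscore}
\sum_{v\in K}\sigma(v,K)=4\Gamma(K)\qquad(K\in\cC).
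\end{equation}
In \cite[Sections~1--3]{FH}, space is divided into a family of simplices, called the $Q$-system, and $V$-cells. Near a regular point the $Q$-system consists of the tetrahedral cells and, in each octahedral cell having a diagonal of length at most $\sqrt8$, the four simplices around one such diagonal. The scores that a simplex gives to its four vertices add up to $4\Gamma$ \cite[(3.9)]{FH}. The part of a $V$-cell over a region scores $4(\frac13\sol-\doct\vol)$, with the solid angle taken at $v$ \cite[(3.10)]{FH}.

A point $x$ outside the $Q$-system belongs to the $V$-cell of its nearest center $v$, unless $x$ lies beyond the plane of the face opposite $v$ in a simplex of the $Q$-system. This exception does not occur here. Indeed, $x$ is within $\sqrt2+O(\eta)$ of $v$. Each plane in question is either at distance $\sqrt{8/3}+O(\eta)$ from $v$, or is at distance $\sqrt2+O(\eta)$ and has its closest point near the center of a subdivided octahedron.

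Moreover, every point of a cell has its nearest center among the vertices of that cell, and the part of the Voronoi cell of $v$ in the cone over $K$ lies in $K$. So each cell is either a union of simplices of the $Q$-system, or is partitioned by the $V$-cells of its own vertices. In both cases \eqref{eq:cellscore} follows.

By (K3), at a regular point $8\pt-\sigma(v)$ is a sum of fourteen nonnegative terms, one for each cell. In (K1) we keep the terms that belong to cells of $\cC$ and the deficits of the bad points, and discard the rest. By \eqref{eq:cellscore}, a cell contributes $(\Gamma(K^0)-\Gamma(K))/\doct$. Each added point contributes $4\sqrt2$ to the term $4\sqrt2\,|\Lambda\cap B_R|$. Each bad point makes only boundedly many points irregular, with a bound depending on $\varrho$. Returning to the original scale, we obtain
\[
\vol B_R\ge4\sqrt2\,N+\sum_{\cC}\Phi_K+(r_3^3-1)\Big(4\sqrt2\,N-\sum_{\cC}\vol K^0\Big)+2\kappa_1N'-O(R^2)
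\]
for some $\kappa_1>0$ depending only on $\eta$. The third term has absolute value at most $C\eps(N'+R^2)$.
\end{proof}

\section{Ellipsoid Packing}\label{sec:ell}

The cells of the crystal do not minimize $\Phi_K$ one at a time. We therefore add terms that cancel between neighboring cells. Call a function of cells \emph{balanced} if it is a sum of terms attached to vertices, edges, or faces, and the terms attached to any one of these by the cells containing it add up to zero.

\subsection{Measuring a Cell}\label{sec:measure}

An isometry puts a nearly regular cell into the following \emph{normal position}, in which $E$ is small and symmetric:
\begin{align*}
&\text{tetrahedron $T$:}&& x_m=\tfrac1{\sqrt2}(I+E)m,&& m\in\{\pm1\}^3,\quad m_1m_2m_3=1;\\
&\text{octahedron $O$:}&& x_{\pm k}=\sqrt2\big(\pm(I+E)e_k+h^k\big),&& h^k\in\R^3,\quad h^k_k=0 .
\end{align*}
By polar decomposition, this position is unique up to the symmetries of the regular cell. When we discuss a cell, its matrices $A=(A_v)$ are expressed in these coordinates.

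The two regular cells are infinitesimally rigid. By the implicit function theorem, $(E,h)$ is therefore a smooth function of $\eps A$ and of the vector $s=s_K$ of gaps along the edges. We use $(A,s)$ as coordinates. In a packing, $0\le s_e\le C\eta$.

Let $\ell_e$, $\hat u_e$, and $\theta_e$ be the length, unit direction, and dihedral angle of an edge $e$ of $K$, and let $\theta^0$ be the dihedral angle of $K^0$. Let $\mathbf a_F$ and $x_F$ be the outward area vector and the centroid of a face $F$. Define
\[
U_K=\pm\sum_e\hat u_e^T\bar A_e\hat u_e,\qquad
J_K=2^{-3/2}\sum_F\sum_{v\in F}\mathbf a_F^TA_v(x_v-x_F),
\]
\[
Z_K=\sum_e(\ell_e-2)(\theta_e-\theta^0).
\]
The sign in $U_K$ is $+$ for tetrahedra and $-$ for octahedra. All three functions are balanced: an edge lies in two cells of each kind, the two area vectors of a face are opposite, and the dihedral angles around an edge add up to $2\pi$. Put
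\[
\Psi^0_K:=\frac{\Phi_K}{\sqrt2}-\frac{\eps}{12}U_K-\frac{3\eps}{16}J_K+\frac1{\sqrt2}\Big(\frac9{32}-\frac1{6\doct}\Big)Z_K .
\]

When $s=0$, the shape $(E,h)$ is of order $\eps$. In the next lemma and in the appendix, $E$, $h$, and $f$ denote first-order coefficients. By Lemma~\ref{lem:gap} they are the linear functions of $A$ determined by the equations $u\cdot f=\bar A_{uu}$, one for each edge. We write $J'$ for the derivative of $J_K$ in $\eps$ at $0$, and define $Z'$ by $Z_K=\frac{4\sqrt2}3\eps^2Z'+O(\eps^3)$.

\begin{lemma}\label{lem:expand}
When $s=0$ we have $\Psi_K^0=\eps^2D_K(A)+O(\eps^3)$, where
\begin{align*}
D_T&=-\tfrac16\sum_e\big(q+f^\perp\!\cdot\bar y\big)+\tfrac23I_2(E)-\tfrac3{16}J'+\tfrac38Z',\\
D_O&=-\tfrac13\sum_e\big(q-\tfrac12f^\perp\!\cdot\bar y\big)+\tfrac83I_2(E)-\tfrac3{16}J'+\tfrac38Z' .
\end{align*}
\end{lemma}
\begin{proof}
Let $E_\eps=\eps E+O(\eps^2)$ be the exact matrix of the normal position. Then $\vol K=\vol K^0\det(I+E_\eps)$. For the octahedron this holds because its volume is one sixth of the determinant of its diagonals.

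The edge directions satisfy $\sum uu^T=2I$ on $T$ and $\sum uu^T=4I$ on $O$. The contributions of $h$ to $\sum u\cdot f$ cancel between opposite edges. Summing Lemma~\ref{lem:gap} over the edges, we find that
\[
\eps\sum_e\bar A_{uu}-\tfrac12\eps^2\sum_eq+O(\eps^3)
\]
equals $2\tr E_\eps$ on $T$ and $4\tr E_\eps$ on $O$. Since $\det(I+E_\eps)=1+\tr E_\eps+\eps^2I_2(E)+O(\eps^3)$, this gives the volume to second order.

Next, $\sol K-\sol K^0=2\sum_e(\theta_e-\theta^0)$. Integrating Schl\"afli's formula $\sum_e\ell_e\,d\theta_e=0$ along a segment in the space of edge lengths gives
\begin{equation}\label{eq:schlafli}
\sol K-\sol K^0=-\tfrac12Z_K+O\big(\max_e|\ell_e-2|^3\big).
\end{equation}
So the solid angles and $Z_K$ together contribute $\frac38\eps^2Z'$. Also, $\hat u^T\bar A\hat u=\bar A_{uu}+2\eps f^\perp\!\cdot\bar y+O(\eps^2)$.

At $\eps=0$ we have $J_T=\frac83\tr E$ and $J_O=16\tr E$ (see Appendix~\ref{app}). The coefficient of $\eps$ in $\Psi^0_K$ is thus $\big(\frac23-\frac16-\frac12\big)\tr E=0$ on $T$, and $\big(\frac83+\frac13-3\big)\tr E=0$ on $O$. The coefficient of $\eps^2$ is $D_K$.
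\end{proof}

\subsection{Balancing the Second-Order Terms}\label{sec:balance}

We now define quadratic forms $W_K(A)$ on the cells of a close packing.

Consider an edge with unit direction $u$, running from a vertex with matrix $A$ to a vertex with matrix $A'$. Complete $u$ to an orthonormal frame $(u,p,z)$ with $z$ along an axis of the cell. Choose the signs so that the direction from the center of the cell to the midpoint of the edge is $z$ for a tetrahedron and $p$ for an octahedron. Put $\xi=\frac12(A_{uu}-A_{pp})$. For linear functions $a,b$ of a matrix, write $[a,b]=a(A)b(A')-a(A')b(A)$. Define
\begin{gather*}
\phi_1=A_{up}A'_{up},\qquad \phi_2=A_{zz}A'_{zz},\qquad \phi_3=\xi\xi',\qquad \phi_4=A_{uz}A'_{uz}+A_{pz}A'_{pz},\\
\phi_5=\tfrac12(A_{zz}\xi'+\xi A'_{zz}),\qquad \phi_6=\tfrac12(A_{uz}A'_{uz}-A_{pz}A'_{pz}),\\
\phi=4\phi_1-15\phi_2+52\phi_3+84\phi_4+20\phi_5+56\phi_6,\\
\omega_T=\tfrac1{\sqrt2}\big(24[\xi,A_{uz}]-46[A_{zz},A_{uz}]+140[A_{pz},A_{up}]\big),\\
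\omega_O=14[A_{zz},A_{up}]-38[\xi,A_{up}]+101[A_{pz},A_{uz}].
\end{gather*}
These expressions do not depend on the orientation of the edge or on the remaining choice of sign. For vertices, define
\[
\psi_k(A)=\tfrac{163}2A_{kk}^2+126\gamma_k(A)^2+132A_{ij}^2+68(A_{ik}^2+A_{jk}^2).
\]
For the face of $O$ with vertices $+1,+2,+3$, define
\[
\Theta=\sum_k\det\big(\mathbf 1,\mathbf o(A_{+i}),\mathbf o(A_{+j})\big),\qquad \mathbf 1=(1,1,1),\quad \mathbf o(A)=(A_{23},A_{31},A_{12}).
\]
This is invariant under the symmetries of that face, so it defines $\Theta$ on every face of $O$. We attach its three summands to the three edges. Finally, set
\begin{align*}
384\,W_T&=\sum_e(\phi+\omega_T)+\sum_m\sum_k\big(-\tfrac12\psi_k-2m_im_jA_{kk}A_{ij}+20m_im_jA_{ik}A_{jk}\big),\\
384\,W_O&=\sum_e(-\phi+\omega_O)+2\sum_k\big(\psi_k(A_{+k})+\psi_k(A_{-k})\big)+51\sum_{\text{mirror faces}}\Theta .
\end{align*}
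In the first line, the term indexed by $m$ is evaluated at $A=A_m$.

\begin{lemma}\label{lem:balanced}
The forms $W_K$ are balanced in every close packing.
\end{lemma}
\begin{proof}
The vertex terms cancel within each half described in (a) of Subsection~\ref{sec:close}. The four tetrahedra contribute $-2\sum_k\psi_k$, the three octahedra contribute $2\sum_k\psi_k$, and $m_im_j$ sums to zero over the four body diagonals.

The cells around an edge form two pairs, each consisting of a tetrahedron and an octahedron with a common face. The terms $\pm\phi$ cancel within each pair. If the cells alternate, the two tetrahedra have opposite $z$ and the two octahedra have opposite $p$. Then the terms $\omega_T$ cancel, and so do the terms $\omega_O$.

It remains to treat an edge of a mirror face. Let this be the edge from $+1$ to $+2$ of the face $+1,+2,+3$. For the octahedron and the tetrahedron on the same side of the mirror we can use the single frame
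\[
u=(e_2-e_1)/\sqrt2,\qquad p=(e_1+e_2)/\sqrt2,\qquad z=e_3 .
\]
Write $\zeta=A_{33}$, $\chi=A_{12}$, $\gamma=\gamma_3(A)$, and $\beta_\pm=A_{13}\pm A_{23}$. Then
\begin{align*}
\omega_T&=12[\chi,\beta_-]+23[\zeta,\beta_-]-70[\beta_+,\gamma],\\
\omega_O&=-14[\zeta,\gamma]-38[\chi,\gamma]-\tfrac{101}2[\beta_+,\beta_-],
\end{align*}
and the summand of $51\Theta$ is $-\frac{51}2[2\chi-\beta_+,\beta_-]$. The sum of these three expressions is
\[
3[\zeta+2\chi,\,2\gamma+\beta_-]-\tfrac{95}3[\chi+\beta_+,\,2\gamma+\beta_-]-\tfrac{20}3[3\zeta-2\chi+\beta_+,\,\gamma-\beta_-].
\]
Let $\nu=(1,1,1)$ be the normal of the mirror and let $t=(1,1,-2)$. For traceless matrices the three brackets are multiples of
\[
[A_{uu},A_{u\nu}],\qquad [A_{\nu\nu},A_{u\nu}],\qquad [A_{t\nu},A_{ut}].
\]
Each changes sign under reflection in the mirror. Hence the two cells on the other side contribute the opposite amount.
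\end{proof}

The coefficients were chosen for the sake of the next lemma, which is proved in Appendix~\ref{app}. For a tetrahedron, define $X\in\R^3$ by
\[
X_k=\tfrac14\sum_m m_k\,\gamma_k(A_m).
\]

\begin{lemma}\label{lem:sos}
For all traceless symmetric matrices $A_v$ we have
\[
D_T+W_T+\tfrac14\sum_{v\in T}\|A_v\|^2=-\tfrac12\|X\|^2,\qquad D_O+W_O\ge0 .
\]
On an octahedron without mirror faces, equality holds if the matrices are diagonal, $A_{+k}=A_{-k}$ for each $k$, and $\sum_k(A_{+k})_{kk}=0$.
\end{lemma}

We need a version of $W_K$ that remains exactly balanced when the cells are distorted. The cells around a vertex or an edge of a close packing form a connected graph, in which two cells are adjacent if they share a face. Since the attached forms add up to zero, they are the divergence of a flow of quadratic forms across these faces. We take the flow of least Euclidean norm, which is unique and so respects all symmetries.

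For a distorted face $F$, let $Q_F$ be the orthogonal polar factor of the linear map that carries the edge vectors and unit normal of the model face to those of $F$. Evaluate the flow across $F$ at the matrices $Q_F^TA_vQ_F$, and let $\widehat W_K$ be the total flow out of $K$. The two cells at a face receive opposite amounts, so $\widehat W_K$ is balanced. It is a smooth function of the data of $K$, and it equals $W_K$ when $K$ is regular. As a function it depends only on the arrangement of tetrahedra and octahedra around $K$, for which there are finitely many possibilities. It is the same function for all cubic cells of one kind, and for these it has the full symmetry of $K^0$.

\subsection{Technical Results}\label{sec:tech}

A \emph{pattern} on the FCC lattice is obtained as follows. Choose an axis $e_k$. Assign to the layers perpendicular to it, alternately, the two diagonal matrices that have eigenvalues $\lambda$ and have $\lambda_2$ in position $k$. These two matrices have $\gamma_k=\pm1$, and their difference is $2(e_ie_i^T-e_je_j^T)$. There are six patterns. Their restrictions to a cell are equivalent under the symmetries of the cell, and a cell with $s=0$ that carries a pattern is a cell of the crystal. For a pattern $A^*$ with axis $e_k$, put
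\[
\Delta_K(A^*)=\sum_{v\in K}\big(1-\gamma_k(A_v^*)\gamma_k(A_v)\big),\qquad \Delta_K=\min_{A^*}\Delta_K(A^*).
\]
In particular, $\Delta_T=4(1-\|X\|_\infty)$. By Lemma~\ref{lem:omega}(ii), both $\|A-A^*\|^2$ and the absolute values of the diagonal entries of $A-A^*$ are at most $C\Delta_K(A^*)$.

We first show that the patterns maximize $\|X\|$.

\begin{lemma}\label{lem:tet}
If the four matrices of a tetrahedron lie in $\Omega$, then $1-\|X\|^2\ge\Delta_T/64$.
\end{lemma}
\begin{proof}
Every permutation of $\lambda$ has the form $\lambda_2\mathbf 1+(\lambda_1-\lambda_2)e_l-(\lambda_2-\lambda_3)e_{l'}$. By Lemma~\ref{lem:omega}(i), and since $\lambda_1-\lambda_3=2$, the vector $X$ is a convex combination of vectors $\pm X'$, where $X'$ is the value of $X$ at matrices $A_m=2e_{l(m)}e_{l(m)}^T$. Regard $l$ as a coloring of the four vertices. Then
\[
4X'_k=\sum_{l(m)=i}m_k-\sum_{l(m)=j}m_k .
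\]
Up to signs and order of the coordinates, the possible values are as follows:
\[
\begin{array}{c|cccc}
\text{sizes of color classes}&4&3+1&2+2&2+1+1\\\hline
4X'&(0,0,0)&(2,1,1)&(4,0,0),\ (2,0,0)&(3,2,1),\ (1,1,0)
\end{array}
\]
Two of the vectors $\pm X'$ therefore have inner product at most $7/8$, unless both equal the same unit vector $\pm e_k$. Let $w$ be the largest weight carried by one of these six unit vectors in the convex combination. Expanding $\|X\|^2$ gives $1-\|X\|^2\ge(1-w)/8$. On the other hand, $1-\|X\|_\infty\le2(1-w)$.
\end{proof}

Lemmas~\ref{lem:sos} and~\ref{lem:tet} identify the optimum to second order in $\eps$. For an exact result we must also remove the higher-order terms that are linear in a rotation of the ellipsoids. One more balanced function does this.

Fix smooth functions $\chi_{-1},\chi_0,\chi_1$ on $\R$ such that $\chi_l$ equals $1$ near $l$ and $0$ near the other two of the points $-1,0,1$. For $\tau\in\R^3$ put
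\[
G_K=\pm\sum_{(v,v')}\ \sum_{l=-1}^1\tau_l\,\chi_l\big(\hat u^T(A_v-A_{v'})\hat u\big)\,\hat u^TA_v\hat u .
\]
The outer sum is over the ordered edges of $K$, and the sign is as in $U_K$. Our final functions are
\[
\Psi_T=\Psi_T^0+\eps^2\Big(\widehat W_T+G_T+\tfrac14\sum_{v\in T}\|A_v\|^2\Big),\qquad
\Psi_O=\Psi^0_O+\eps^2\big(\widehat W_O+G_O\big).
\]
Let $\Psi_T^*$ and $\Psi_O^*$ be their values in the crystal. Let $\iota_K=0$ if $K$ is cubic and $\iota_K=1$ otherwise.

\begin{lemma}\label{lem:cell}
For small $\eta$ and $\eps$ there is $\tau=O(\eps)$ such that all cells of $\cC$ satisfy
\begin{align*}
\Psi_T&\ge\Psi_T^*+\tfrac17\|s_T\|_1+\tfrac1{128}\eps^2\Delta_T-C\eps^3(\Delta_T+\iota_T),\\
\Psi_O&\ge\Psi_O^*+\tfrac17\|s_O\|_1-C\eps^3(\Delta_O+\iota_O).
\end{align*}
\end{lemma}
\begin{proof}
At $\eps=0$ and $s=0$, only the volume contributes to $\partial\Psi_K/\partial s_e$, by \eqref{eq:schlafli}. By symmetry and homogeneity this derivative is $\frac16$ on $T$ and $\frac13$ on $O$. It remains above $\frac17$ for small $\eta$ and $\eps$. So it suffices to treat $s=0$.

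Write $\Psi_K=\eps^2H_K^\eps(A)$ when $s=0$. Let $H^0_T=-\frac12\|X\|^2$ and $H_O^0=D_O+W_O$. All our functions are smooth. Lemmas~\ref{lem:expand} and~\ref{lem:sos} therefore show that, if $\tau=O(\eps)$, the difference $H_K^\eps-H_K^0$ and its first two derivatives in $A$ are $O(\eps)$ on bounded sets. On cubic cells carrying a pattern, $H_T^0=-\frac12$ and $H_O^0=0$. In general $H^0_T\ge-\frac12+\Delta_T/128$ and $H_O^0\ge0$. This proves the lemma for cells that are not cubic.

For cubic cells, we claim that $\tau$ can be chosen so that the derivatives of $H_K^\eps$ in all off-diagonal entries vanish at every pattern.

On an octahedron this holds for any $\tau$. The coordinate reflections preserve $H_O^\eps$ and the pattern, and each off-diagonal entry at a vertex changes sign under a reflection that fixes that vertex.

On a tetrahedron it suffices, by symmetry, to consider the pattern with axis $e_3$ and $\gamma_3(A_m^*)=m_3$. This pattern is preserved by the map $(y_1,y_2,y_3)\mapsto(y_2,-y_1,-y_3)$, which permutes the vertices cyclically. So only the three off-diagonal entries at $m=\mathbf 1$ need attention. The edges at this vertex are parallel to $e_1+e_2$, $e_1+e_3$, and $e_2+e_3$. At $\eps=0$, the argument of $\chi_l$ on these edges is $0$, $1$, and $-1$. The derivatives of $G_T$ in $A_{12},A_{13},A_{23}$ are then $\tau_0,\tau_1,\tau_{-1}$. Since $H_T^0$ does not involve off-diagonal entries, our three conditions form a linear system $(I+O(\eps))\tau=O(\eps)$. This proves the claim.

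The off-diagonal derivatives of $H_K^0$ also vanish at the patterns, for the same reasons. Expand $H_K^\eps-H_K^0$ about a pattern that attains $\Delta_K$. The linear term involves only diagonal entries, so both it and the quadratic remainder are $O(\eps\Delta_K)$. The lemma follows.
\end{proof}

The error terms in Lemma~\ref{lem:cell} can be charged to nearby tetrahedra.

\begin{lemma}\label{lem:charge}
Let $\eta$ and $\eps$ be small. Suppose that $K$ and all tetrahedra meeting it belong to $\cC$, and let $\Sigma_K$ be the sum of $\Delta_T+\|s_T\|^2$ over these tetrahedra. Then $\Delta_K+\iota_K\le C\Sigma_K$.
\end{lemma}
\begin{proof}
Since $\Delta_K$ is bounded, we may assume that $\Sigma_K$ is below a small absolute constant. Each tetrahedron meeting $K$ is then close to a pattern. The normal positions of these cells agree with their positions in a close packing up to rotations of size $O(\eta)$.

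Suppose that $K$ is not cubic. Then two of these tetrahedra share a face. Along some edge of that face, the matrices of the first pattern differ by $\pm2(e_ie_i^T-e_je_j^T)$. The matrices of the second pattern differ by zero, or by a matrix of the same form in the reflected axes. Reflection in a face takes no axis to an axis, so the two differences cannot be close. Hence $K$ is cubic. If $K$ is a tetrahedron, we are done.

Let $K=O$, and place the models of $O$ and of the eight tetrahedra on its faces in one FCC lattice. The difference of the two matrices of a pattern along an edge determines the axis $e_k$; if the difference vanishes, the axis is the one perpendicular to the edge. The value of $\gamma_k$ at an endpoint then determines the pattern. Thus distinct patterns are a fixed distance apart on every edge, and the eight tetrahedra are close to a single pattern $A^*$.

Let $Q_T$ be the rotation relating the normal position of one of these tetrahedra to that of $O$. It is a smooth function of the shapes of the two cells, and it equals $I$ in the crystal. Each shape differs from its value in the crystal by $O(\eps\|A-A^*\|+\|s\|)$. Every edge of $O$ lies in one of the tetrahedra, so
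\[
\|Q_T-I\|^2\le C\big(\eps^2\Delta_O(A^*)+\Sigma_O\big).
\]
Lemma~\ref{lem:omega}(iii) now gives $\Delta_O(A^*)\le C\Sigma_O+C\eps^2\Delta_O(A^*)$, and the result follows.
\end{proof}

\subsection{Optimality of the Crystal}

We can now prove the main result, which we state without normalizing the semi-axes.

\begin{theorem}\label{th:main}
There is an absolute constant $\alpha_0>1$ with the following property. Suppose that $1<r_1/r_3\le\alpha_0$, and let $\bar r=(r_1+r_2+r_3)/3$. Then every relaxed packing satisfies
\begin{equation}\label{eq:main}
\sum_{x_v\in B_R}\big(V^*+2\sqrt2\,\bar r\,d(S_v)\big)\le\vol B_R+O(R^2).
\end{equation}
Consequently the largest number of ellipsoids per unit volume is $1/V^*$ for both relaxed and exact packings, and the packing density of the ellipsoid with semi-axes $r_1,r_2,r_3$ is \eqref{eq:density}. Every periodic relaxed packing with $1/V^*$ members per unit volume is congruent to the crystal.
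\end{theorem}
\begin{proof}
Scale so that $\bar r=1$. Over a period of the crystal the balanced terms cancel, and so do the solid angle terms. Each vertex lies in eight tetrahedra. Hence
\begin{equation}\label{eq:star}
2\Psi_T^*+\Psi_O^*=\frac{V^*-4\sqrt2}{\sqrt2}+2\eps^2\|\lambda\|^2 .
\end{equation}

Now take any relaxed packing. In the sum of $\Psi_K$ over $\cC$, the balanced terms cancel except on at most $C(N'+R^2)$ cells. On such a cell, the remaining terms of $Z_K$ are $O(\eps^2+\|s_K\|^2)$, and the other remaining terms are $O(\eps)$. Therefore
\[
\frac1{\sqrt2}\sum_\cC\Phi_K\ge\sum_\cC\Psi_K-2\eps^2\sum_{x_v\in B_R}\|A_v\|^2-C\sum_\cC\|s_K\|^2-C\eps(N'+R^2).
\]
Lemma~\ref{lem:charge} applies to all but $C(N'+R^2)$ cells, and each tetrahedron is charged a bounded number of times. For small $\eps$, Lemma~\ref{lem:cell} thus gives
\[
\sum_\cC\Psi_K\ge N(2\Psi_T^*+\Psi_O^*)+\frac{\eps^2}{200}\sum_{T\in\cC}\Delta_T+\sum_\cC\Big(\frac17\|s_K\|_1-C\|s_K\|^2\Big)-C\eps(N'+R^2).
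\]

The constants $C$ do not depend on $\eta$. Since $0\le s_e\le C\eta$, we can fix $\eta$ so small that the terms $\|s_K\|^2$ in both displays are absorbed by the terms $\|s_K\|_1$. This fixes $\kappa_1$ in Lemma~\ref{lem:kepler}. We then take $\eps$ small compared with $\kappa_1$. Combining that lemma with the two displays and \eqref{eq:star}, we obtain
\begin{equation}\label{eq:full}
\begin{split}
\vol B_R\ge{}&NV^*+2\sqrt2\sum_{x_v\in B_R}d(S_v)\\
&+\frac{\kappa_1}2N'+\frac{\eps^2}{200}\sum_{T\in\cC}\Delta_T+\frac18\sum_\cC\|s_K\|_1-O(R^2).
\end{split}
\end{equation}
This proves \eqref{eq:main}. The crystal attains the resulting bound on the number of ellipsoids per unit volume.

If a periodic packing attains this bound, each of the three nonnegative terms in the second line of \eqref{eq:full} is $O(R^2)$. There are then arbitrarily large balls free of irregular points. By periodicity, nearly regular cells tile all of space, all gaps vanish, and $\Delta_T=0$ for every $T$. By Lemma~\ref{lem:charge} and its proof, each octahedron together with its eight tetrahedra is congruent to a piece of the crystal. A tetrahedron with its four ellipsoids determines the crystal containing it, so these pieces all belong to one crystal.
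\end{proof}

\section{Application: Minimal Overlap in a Large Container}\label{sec:app}

We return to the setting of \cite{UW}. Throughout this section $1<r_1/r_3\le\alpha_0$. The container is a dilate $t\cE$ of a fixed ellipsoid $\cE$, with $t\to\infty$.

\subsection{The Amount of Rounding}

The relaxation is not exact in every finite container: a ball of radius $\bar r$ holds one relaxed ellipsoid and no exact one. The next result shows that the discrepancy has at most the order of the surface area.

\begin{corollary}\label{cor:container}
The largest number of exact ellipsoids that can be packed in $t\cE$, and the largest number of relaxed ones, are both $\vol(t\cE)/V^*+O(t^2)$. If a relaxed packing in $t\cE$ has $N$ members, and $N$ is at least the exact optimum, then $\sum_vd(S_v)=O(N^{2/3})$. The implied constants depend only on $\cE$ and the semi-axes.
\end{corollary}
\begin{proof}
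Cutting a piece from the crystal gives the lower bound. Given a relaxed packing in $t\cE$, choose a sublattice of the periods of the crystal whose translates of $t\cE$ are far apart. Delete the ellipsoids of the crystal that meet these translates, and insert the given packing in each translate. At most $\vol(t\cE)/V^*+O(t^2)$ ellipsoids are deleted per period. Applying \eqref{eq:main} to this periodic packing and letting $R\to\infty$ gives
\[
NV^*+2\sqrt2\,\bar r\sum_vd(S_v)\le\vol(t\cE)+O(t^2).
\]
Both assertions follow.
\end{proof}

\subsection{The Onset of Overlap}

In \cite{UW}, the overlap of two ellipsoids is the largest sum of semi-axes of an ellipsoid, possibly degenerate, contained in both. We take it to be zero for disjoint ellipsoids. The min-max-overlap problem asks for an arrangement in the container that minimizes the largest overlap.

\begin{corollary}
Place $\lfloor\rho\vol(t\cE)\rfloor$ ellipsoids in $t\cE$. The following statements hold for both the exact and the relaxed min-max-overlap problem.
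\begin{itemize}
\item[(i)] If $\rho V^*<1$, the optimal value is zero for large $t$.
\item[(ii)] If $\rho V^*>1$, it lies between $r_3\vartheta-o(1)$ and $6r_1\vartheta+o(1)$, where $\vartheta=\sqrt{1-(\rho V^*)^{-2/3}}$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Corollary~\ref{cor:container}.

For the lower bound in (ii), let $(\rho V^*)^{-1/3}<\beta<1$, and shrink each ellipsoid about its center by the factor $\beta$. By Corollary~\ref{cor:container}, for large $t$ two of the shrunken ellipsoids share a point $x$. Let $w$ be a unit vector orthogonal to $S_v^{-2}(x-x_v)$ for both of them. Then $\|S_v^{-1}(x+aw-x_v)\|^2\le\beta^2+a^2/r_3^2$. So both original ellipsoids contain a segment of half-length $r_3\sqrt{1-\beta^2}$.

For the upper bound, let $\beta<(\rho V^*)^{-1/3}$, and multiply the centers of the crystal by $\beta$. For large $t$, enough of the ellipsoids lie in the container. Any two of them, when shrunk by the factor $\beta$, are separated by a plane. This plane cuts the intersection of the original ellipsoids into two parts, each contained in a cap of diameter at most $2r_1\sqrt{1-\beta^2}$. Each semi-axis of an ellipsoid in the intersection is therefore at most $2r_1\sqrt{1-\beta^2}$. In both bounds, let $\beta\to(\rho V^*)^{-1/3}$.
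\end{proof}

\section{Discussion}

For nearly spherical ellipsoids of one size, the relaxation of Uhler and Wright gives the correct density for the onset of overlap. Every relaxed packing pays for rounding with volume, at a rate bounded below in \eqref{eq:main}. The proof also shows that the crystal of Donev, Stillinger, Chaikin, and Torquato is a densest packing for all ellipsoids near the ball, whether prolate, oblate, or triaxial.

The result rests on the computer-assisted inequality (K2), including its equality case. We use that case through compactness, and so obtain no numerical value for $\alpha_0$. The packings of \cite{Jin} indicate that the crystal is no longer optimal for all shapes once $\alpha$ passes $1.365$. The relaxation could remain exact beyond that point, but our argument does not reach the strongly eccentric, unequal ellipsoids used to model chromosomes in \cite{UW}. It also leaves open whether the exact and relaxed optimal overlaps agree above the threshold, where we have compared them only up to a constant factor.

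\appendix

\section{Technical Results for the Quadratic Forms}\label{app}

We expand every term of $D_K+W_K$ and prove Lemma~\ref{lem:sos}.

\subsection{Coordinates}

Write $A_m=A^0+\sum_km_kB^k$ on the tetrahedron and $A_{\pm k}=A^k\pm B^k$ on the octahedron. On both cells put
\[
b_k=B^k_{kk},\quad X_k=\gamma_k(B^k),\quad c_k=B^k_{ij},\quad P_k+Y_k=B^i_{ik},\quad P_k-Y_k=B^j_{jk}.
\]
On the tetrahedron this agrees with the earlier definition of $X$, and we also put $a_k=A^0_{kk}$ and $o_k=A^0_{ij}$, so that $\sum a_k=0$. On the octahedron we put
\[
n_k=A^k_{kk},\quad g_k=\gamma_k(A^k),\quad o'_k=A^k_{ij},\quad o_k+w_k=A^i_{ij},\quad o_k-w_k=A^j_{ij}.
\]
In quadratic expressions a sum over $k$ is understood. For example, $bP=\sum_kb_kP_k$ and $c_ic_j=c_1c_2+c_2c_3+c_3c_1$. We abbreviate $M=\sum_kn_k(g_j-g_i)$.

The two edges of $T$ perpendicular to $e_k$ are indexed by a sign $\varsigma$. They have
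\[
u=\frac{e_i+\varsigma e_j}{\sqrt2},\quad z=\varsigma e_k,\quad \bar A=A^0+\varsigma B^k,\quad \tilde A=B^i+\varsigma B^j,\quad f=Eu .
\]
The equations $u\cdot f=\bar A_{uu}$ give
\[
E_{kk}=a_k+c_i+c_j-c_k,\qquad E_{ij}=o_k-\tfrac12b_k .
\]

The four edges of $O$ perpendicular to $e_k$ are indexed by signs $\varsigma,\varsigma'$. Such an edge runs from the matrix $A^i+\varsigma B^i$ to the matrix $A^j+\varsigma'B^j$, and has
\[
u=\frac{\varsigma'e_j-\varsigma e_i}{\sqrt2},\qquad p=\frac{\varsigma e_i+\varsigma'e_j}{\sqrt2},\qquad f=Eu+\frac{h^j-h^i}{\sqrt2}.
\]
Here the equations give
\begin{gather*}
E_{kk}=\tfrac14n_k+\tfrac12(g_j-g_i),\qquad E_{ij}=o_k,\\
h^i_k=P_k-\tfrac14b_k+Y_k-\tfrac12X_k,\qquad h^j_k=P_k-\tfrac14b_k-Y_k+\tfrac12X_k .
\end{gather*}

Next consider $J_K$. On the regular tetrahedron, the vertex $m$ contributes $\frac13m^TA_mm$, for a total of $\frac83\sum c_k=\frac83\tr E$. On an octahedron whose three diagonals are undistorted, put $y=\eps(h^i-h^k)-e_k$ and $y'=\eps(h^j-h^k)-e_k$. The four faces at the vertex $+k$ contribute
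\[
-\tfrac23\big(A_{ik}(2y_i+y'_i)+A_{jk}(y_j+2y'_j)+y_k(A_{kk}-A_{ii})+y'_k(A_{kk}-A_{jj})\big),\qquad A=A_{+k}.
\]
The vertex $-k$ is treated by changing the sign of $h$. At $\eps=0$ the total is $4\sum n_k=16\tr E$. On either cell, applying $I+\eps E$ has the same first-order effect on $J_K$ as adding $\eps\big((\tr E)A_v+A_vE-EA_v\big)$ to $A_v$. The skew-symmetric part contributes nothing, by the symmetry of the cell about the vertex. These formulas determine $J'$.

For $Z'$, note that $\ell_e-2=2\eps\,u\cdot f+O(\eps^2)$ and that $\sin\theta^0=2\sqrt2/3$ on both cells. A small strain changes a dihedral angle by $\sin\theta^0$ times the difference between the strains across and along its bisector. On $O$ we apply this to the simplex spanned by the edge and the diagonal perpendicular to it. We find
\begin{align*}
Z'&=\sum_e(u\cdot f)(E_{pp}-E_{zz})&&\text{on }T,\\
Z'&=\sum_e(u\cdot f)\Big(E_{zz}-E_{pp}-\tfrac1{\sqrt2}\,p\cdot(h^i+h^j-2h^k)\Big)&&\text{on }O .
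\end{align*}

Substitution gives Tables~\ref{tab:T} and~\ref{tab:O}. In them, $\langle\cdot\rangle$ means $\frac12\sum_e$ on $T$ and $\frac14\sum_e$ on $O$.

\begin{table}[p]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{The terms of $192\big(D_T+W_T+\frac14\sum\|A_v\|^2\big)$.}\label{tab:T}
\begin{tabular}{l|l|r}
term & expansion & multiplier\\\hline
$\sum\|f^\perp\|^2$ & $\frac32a^2-6ac+4c^2-4c_ic_j+2o^2-2ob+\frac12b^2$ & $-32$\\
$\sum f^\perp\!\cdot\bar y$ & $\frac32a^2-3ac+2o^2+2oP-ob-bP$ & $96$\\
$\sum\|\bar y\|^2$ & $\frac32a^2+2X^2+2o^2+4oP+2P^2+2Y^2$ & $-96$\\
$\sum\|\tilde y\|^2$ & $2c^2+2c_ic_j+4P^2+X^2+\frac94b^2$ & $32$\\
$I_2(E)$ & $-\frac12a^2+2ac-c^2+2c_ic_j-o^2+ob-\frac14b^2$ & $128$\\
$J'$ & $\frac83c^2+\frac{16}3c_ic_j$ & $-36$\\
$Z'$ & $\frac32a^2-6ac+4c^2-4c_ic_j-2o^2+2ob-\frac12b^2$ & $72$\\
$\frac14\sum\|A_v\|^2$ & $a^2+2X^2+\frac32b^2+2c^2+2o^2+4P^2+4Y^2$ & $192$\\\hline
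$\langle\phi_1\rangle$ & $\frac34a^2+\frac12X^2-\frac98b^2$ & $4$\\
$\langle\phi_2\rangle$ & $a^2-2X^2+\frac12b^2$ & $-15$\\
$\langle\phi_3\rangle$ & $c^2+o^2-2P^2-2Y^2$ & $52$\\
$\langle\phi_4\rangle$ & $2o^2-2c^2$ & $84$\\
$\langle\phi_5\rangle$ & $ac+ob+bP+2XY$ & $20$\\
$\langle\phi_6\rangle$ & $2oP-P^2+Y^2-c_ic_j$ & $56$\\
$\langle[\xi,A_{uz}]\rangle/\sqrt2$ & $2c_ic_j-2P^2+2Y^2$ & $24$\\
$\langle[A_{zz},A_{uz}]\rangle/\sqrt2$ & $-ac+ob+3bP-2XY$ & $-46$\\
$\langle[A_{pz},A_{up}]\rangle/\sqrt2$ & $\frac32(ac-ob+bP)-XY$ & $140$\\\hline
$\frac14\sum_{m,k}\psi_k$ & $176(a^2+2X^2+\frac32b^2)+268(c^2+o^2+2P^2+2Y^2)$ & $-1$\\
$\frac14\sum_{m,k}m_im_jA_{kk}A_{ij}$ & $ac+ob-bP-2XY$ & $-4$\\
$\frac14\sum_{m,k}m_im_jA_{ik}A_{jk}$ & $c_ic_j+2oP+P^2-Y^2$ & $40$
\end{tabular}
\end{table}

\begin{table}[p]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{The terms of $96(D_O+W_O)$, without the mirror faces.}\label{tab:O}
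\begin{tabular}{l|l|r}
term & expansion & multiplier\\\hline
$\sum\|f^\perp\|^2$ & $\frac18(n^2-n_in_j)+\frac34M+\frac32(g^2-g_ig_j)+4o^2$ & $-32$\\
 & $\quad{}+2P^2-bP+\frac18b^2+10Y^2-10XY+\frac52X^2$ & \\
$\sum f^\perp\!\cdot\bar y$ & $\frac38(n^2-n_in_j)+\frac54M+\frac12(g^2-g_ig_j)+2o^2+2oo'$ & $144$\\
 & $\quad{}-\frac32bP+\frac38b^2+4Y^2-XY-\frac12X^2$ & \\
$\sum\|\bar y\|^2$ & $\frac98(n^2-n_in_j)+\frac34M+\frac12(g^2+g_ig_j)+(o+o')^2+w^2$ & $-96$\\
 & $\quad{}+c^2-c_ic_j+2Y^2+\frac12X^2+\frac98b^2$ & \\
$\sum\|\tilde y\|^2$ & $\frac98(n^2+n_in_j)-\frac34M+\frac12(g^2-g_ig_j)+(o-o')^2+w^2$ & $32$\\
 & $\quad{}+c^2+c_ic_j+2P^2+\frac12X^2+\frac98b^2$ & \\
$I_2(E)$ & $\frac1{16}n_in_j-\frac18M-\frac14(g^2-g_ig_j)-o^2$ & $256$\\
$J'$ & $n^2+2n_in_j+b^2-\frac43X^2-\frac{16}3bP-\frac83XY+\frac{16}3P^2+\frac{32}3Y^2$ & $-18$\\
$Z'$ & $-\frac18(n^2-n_in_j)-\frac34M-\frac32(g^2-g_ig_j)+4o^2$ & $36$\\
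 & $\quad{}-2P^2+bP-\frac18b^2+6Y^2-6XY+\frac32X^2$ & \\\hline
$\langle\phi_1\rangle$ & $-\frac9{16}n_in_j+\frac14g_ig_j+\frac38M$ & $-4$\\
$\langle\phi_2\rangle$ & $\frac14n_in_j-g_ig_j+\frac12M$ & $15$\\
$\langle\phi_3\rangle$ & $o^2-w^2$ & $-52$\\
$\langle\phi_4\rangle$ & $2oo'$ & $-84$\\
$\langle\phi_5\rangle$ & $\frac12bP+XY$ & $-20$\\
$\langle\phi_6\rangle$ & $\frac12(Y^2-P^2-c_ic_j)$ & $-56$\\
$\langle[A_{zz},A_{up}]\rangle$ & $-\frac34n_in_j-g_ig_j-\frac12M$ & $14$\\
$\langle[\xi,A_{up}]\rangle$ & $XY-\frac32bP$ & $-38$\\
$\langle[A_{pz},A_{uz}]\rangle$ & $P^2-Y^2-c_ic_j$ & $101$\\\hline
$\frac12\sum_{\pm,k}\psi_k(A_{\pm k})$ & $\frac{163}2(n^2+b^2)+126(g^2+X^2)+132(o'^2+c^2)$ & $1$\\
 & $\quad{}+136(o^2+w^2+P^2+Y^2)$ &
\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:sos}}

The weighted sum of the rows of Table~\ref{tab:T} is $-96X^2$, which is the first assertion. The weighted sum of the rows of Table~\ref{tab:O} is
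\begin{equation}\label{eq:Pi}
\begin{split}
\Pi={}&37(n_1+n_2+n_3)^2+68(o-o')^2+124w^2+(68c^2+55c_ic_j)\\
&+(37b^2-5bP+97P^2)+(20X^2-50XY+95Y^2).
\end{split}
\end{equation}
This vanishes in the stated case of equality. The last bracket is nonnegative, as is $37b^2-5bP+P^2$, and $c_ic_j\ge-\frac12c^2$. Therefore
\begin{equation}\label{eq:Pilower}
\Pi\ge68(o-o')^2+124w^2+40c^2+96P^2 .
\end{equation}

We have $96(D_O+W_O)=\Pi+\frac{51}4\sum\Theta$, where the sum is over the mirror faces. By symmetry we may assume that these are among the faces $+1,+2,+3$ and $-1,-2,-3$.

For either face, form the $3\times3$ array whose $k$th row is $\mathbf o(A_{\pm k})$. Let $\mathbf d\in\R^3$ list the sums along its three cyclic diagonals, and let $\mathbf d'$ list the sums along its three cyclic antidiagonals. Expanding the determinants gives
\[
\Theta=\tfrac12\big(\|\mathbf d\|^2-\|\mathbf d'\|^2\big).
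\]
The vectors $\mathbf d$ and $\mathbf d'$ have the same coordinate sum. Hence $\Theta\ge-\frac12\|\mathbf d'-t\mathbf 1\|^2$ for every real $t$. The entries of $\mathbf d'$ are
\[
(o_1+o_2+o_3)+(o'_k-o_k+w_i-w_j)\pm(c_k+2P_k).
\]
Whether there are zero, one, or two mirror faces, it follows that
\[
-\sum\Theta\le\sum_k\big((o'_k-o_k+w_i-w_j)^2+(c_k+2P_k)^2\big)\le2(o-o')^2+6w^2+3c^2+6P^2 .
\]
After multiplication by $\frac{51}4$, the four coefficients on the right are $25.5$, $76.5$, $38.25$, and $76.5$. Each is smaller than the corresponding coefficient in \eqref{eq:Pilower}. Thus $D_O+W_O\ge0$. \endproof

\begin{thebibliography}{99}

\bibitem{BK} A.~Bezdek and W.~Kuperberg, \emph{Packing Euclidean space with congruent cylinders and with congruent ellipsoids}, in Applied Geometry and Discrete Mathematics, DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 4, AMS, 1991, pp.~71--80.

\bibitem{DCST} A.~Donev, R.~Connelly, F.~H. Stillinger, and S.~Torquato, \emph{Underconstrained jammed packings of nonspherical hard particles: Ellipses and ellipsoids}, Phys. Rev. E, 75 (2007), 051304.

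\bibitem{DSCT} A.~Donev, F.~H. Stillinger, P.~M. Chaikin, and S.~Torquato, \emph{Unusually dense crystal packings of ellipsoids}, Phys. Rev. Lett., 92 (2004), 255506.

\bibitem{FT} L.~Fejes T\'oth, \emph{Regular Figures}, Pergamon Press, 1964.

\bibitem{FH} S.~P. Ferguson and T.~C. Hales, \emph{A formulation of the Kepler conjecture}, arXiv:math/9811072; revised version in Discrete Comput. Geom., 36 (2006), pp.~21--69.

\bibitem{FlT} L.~Flatley and F.~Theil, \emph{Face-centered cubic crystallization of atomistic configurations}, Arch. Ration. Mech. Anal., 218 (2015), pp.~363--416.

\bibitem{FrT} G.~Friesecke and F.~Theil, \emph{Validity and failure of the Cauchy--Born hypothesis in a two-dimensional mass-spring lattice}, J. Nonlinear Sci., 12 (2002), pp.~445--478.

\bibitem{H98} T.~C. Hales, \emph{The Kepler conjecture}, arXiv:math/9811078.

\bibitem{Hales} T.~C. Hales, \emph{A proof of the Kepler conjecture}, Ann. of Math., 162 (2005), pp.~1065--1185.

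\bibitem{DSP} T.~C. Hales, \emph{Dense Sphere Packings: A Blueprint for Formal Proofs}, Cambridge University Press, 2012.

\bibitem{HS} W.~Holszty\'nski and J.~Slawny, \emph{Peierls condition and number of ground states}, Comm. Math. Phys., 61 (1978), pp.~177--190.

\bibitem{Jin} W.~Jin, Y.~Jiao, L.~Liu, Y.~Yuan, and S.~Li, \emph{Dense crystalline packings of ellipsoids}, Phys. Rev. E, 95 (2017), 033003; arXiv:1608.07697.

\bibitem{Kallus} Y.~Kallus, \emph{The 3-ball is a local pessimum for packing}, Adv. Math., 264 (2014), pp.~355--370.

\bibitem{Lag} J.~C. Lagarias, \emph{Bounds for local density of sphere packings and the Kepler conjecture}, Discrete Comput. Geom., 27 (2002), pp.~165--193.

\bibitem{Regge} T.~Regge, \emph{General relativity without coordinates}, Nuovo Cimento, 19 (1961), pp.~558--571.

\bibitem{TJ} S.~Torquato and Y.~Jiao, \emph{Dense packings of polyhedra: Platonic and Archimedean solids}, Phys. Rev. E, 80 (2009), 041104.

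\bibitem{UW} C.~Uhler and S.~J. Wright, \emph{Packing ellipsoids with overlap}, SIAM Rev., 55 (2013), pp.~671--706; arXiv:1204.0235.

\bibitem{Wills} J.~M. Wills, \emph{An ellipsoid packing in $E^3$ of unexpected high density}, Mathematika, 38 (1991), pp.~318--320.

\end{thebibliography}

\end{document}
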